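# Constrained Thompson Sampling with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless transmitter must often meet reliability requirements on many links at once. Constrained Thompson sampling (Con-TS) draws each unknown success probability from its own posterior and solves one linear program per transmission. With $m$ constraints, the optimal policy may be feasible for this program with probability only $2^{-m}$, which suggests that independent sampling cannot scale. We show that it can. Let there be $K$ rates, and put $d=\min(K+1,m)$. On every strictly feasible instance with success probabilities bounded away from 0 and 1, unmodified Con-TS has frequentist regret $(K\log(KmT))^{O(d)}\sqrt T$ and violation $\widetilde O(\sqrt{KT})$. For a fixed set of rates, the number of constraints therefore costs only a polylogarithmic factor. The exponential dependence on $d$ is necessary, up to logarithms in the exponent. It disappears when the Beta samples are replaced by wider, still independent, Gaussian samples: the regret is then $\widetilde O(\sqrt{dKT}+d^3\sqrt T)$. The proofs replace optimism by a stability property of the dual solution of a random linear program.

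## 1. Introduction

A transmitter rarely has only one link to look after. A multicast packet must reach many receivers, and a transmission in a shared band must leave neighbouring links usable. Each affected link contributes a packet success requirement whose coefficients have to be learned from acknowledgements. The number of rates is small and fixed by the standard, while the number of requirements grows with the network.

Saxena et al. (2019) proposed Con-TS for rate selection under one such requirement. It samples the success probabilities from independent Beta posteriors, solves the resulting linear program (LP), and draws a rate from the solution. Their analysis is Bayesian. The algorithm extends without change to $m$ requirements, and we ask whether it then learns on every channel, and at what cost in $m$.

There is reason to expect an exponential cost. Frequentist analyses of Thompson sampling (TS) usually need the sample to be favourable to the optimal policy fairly often. Suppose the optimal policy is a single rate that succeeds on each link with probability $1/2$, and that every requirement equals $1/2$. After any fixed number of plays, symmetry shows that this policy is feasible for the sampled LP with probability exactly $2^{-m}$.

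We show that the algorithm need not wait for this event. When the sampled LP has a poor value, a dual certificate on at most $d$ constraints proves it. If the undersampled rates receive little weight, the noise of the other rates makes this certificate almost independent of their samples. A favourable draw in the direction of the certificate then forces the LP to give them more weight. This weight may be small, but it suffices for learning at the $\sqrt T$ rate.

**Our Contributions:**

(i) We prove frequentist $\sqrt T$ bounds on the violation and regret of unmodified Con-TS. The regret bound is polylogarithmic in $m$ for fixed $K$, and polynomial in $K$ for fixed $m$ (Theorem 3).

(ii) We construct instances on which Con-TS has regret $T^{1-o(1)}$ at a horizon $T=\exp(\Omega(d/\log^3 d))$. Thus the exponent in (i) is correct up to logarithmic factors (Theorem 4).

(iii) We show that widening the independent samples gives regret polynomial in $K$ and $\log m$. The algorithm still solves one LP per round. It needs no coupling, resampling, known safe rate or knowledge of the feasibility margin (Theorem 5).

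## 2. Related Work

TS originates with Thompson (1933). Its frequentist theory rests mostly on the probability of an optimistic sample (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). From Agrawal and Goyal we borrow the device of bounding the expected reciprocal of a posterior probability. Abeille et al. (2025) avoid optimism in unconstrained linear bandits with smooth, strongly convex action sets.

Ferreira et al. (2018) combined posterior sampling with an LP for revenue management. Their guarantees, like those of Saxena et al. (2019), average over a prior. Confidence-bound algorithms (Agrawal & Devanur, 2014; Chen et al., 2018) have frequentist $\sqrt T$ guarantees for constrained bandits. We do not improve on their rates. Our subject is what posterior sampling achieves.

The earlier evidence on that subject is mostly negative. Chen et al. (2022) observe that testing each arm's sampled constraint against the threshold can give linear regret. O'Donoghue and Lattimore (2021) report apparently linear regret for TS in an experiment with 50 arms and 25 constraints. The closest work is Gangrade and Saligrama (2025), on linear bandits. They note that independent perturbations lead to factors $e^{\Omega(m)}$ in their analysis, and they obtain logarithmic dependence on $m$ by sharing one perturbation among all constraints. To our knowledge, ours are the first frequentist bounds for independent sampling that are polylogarithmic in $m$.

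For combinatorial semi-bandits, Zhang and Combes (2021; 2024) showed that the bias of uniform priors can cause exponential delays, and that wider Gaussian samples remove them. Theorem 4 exploits the same bias. In our setting no reward is a sum over many coordinates, so the averaging has to be produced by the dual solution.

Our stability lemma uses the basis-counting technique of Clarkson and Shor (1989). The view of noise as a regularizer of LPs comes from smoothed analysis (Spielman & Teng, 2004).

## 3. Model and Objectives

### 3.1 Wireless Link Model

There are $K\ge2$ arms, $m\ge1$ links and $T\ge2$ rounds. An arm is a transmission rate, possibly paired with a beam or a power level. Playing arm $k$ reveals an acknowledgement $x_j\sim\mathrm{Bern}(\mu_{kj})$ from each link $j$, independently across links and rounds. It earns throughput $r_kx_1$ on link 1. The matrix $\mu$ is fixed and unknown, and no monotonicity is assumed.

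Link $j$ requires a success rate $\tau_j$. We normalize so that $r_k,\tau_j\in[\eta,1]$ for a fixed $\eta\in(0,1/2)$. The constants $c,C$ depend only on $\eta$ and may change from line to line.

### 3.2 Optimal Rate Selection

For a matrix $\theta\in\mathbb R^{K\times m}$, let $\theta_j$ be its $j$th column and let $r\theta_1=(r_k\theta_{k1})_k$. For a polytope $Y$ inside the probability simplex $\Delta_K$, define

$$
\mathrm{LP}_Y(\theta):\qquad \max_{y\in Y}\ y\cdot r\theta_1\quad\text{subject to}\quad y\cdot\theta_j\ge\tau_j\quad(j=1,\dots,m).
$$

We write $\mathrm{LP}(\theta)$ when $Y=\Delta_K$. Let $p^*$ and $V^*$ be an optimal solution and the value of $\mathrm{LP}(\mu)$. We assume strict feasibility: some $p^\circ\in\Delta_K$ has $p^\circ\cdot\mu_j\ge\tau_j+\gamma$ for all $j$, where $\gamma>0$. Neither $p^\circ$ nor $\gamma$ is known.

If the arm $k(t)$ is drawn from $p(t)\in\Delta_K$, the violation and regret are

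$$
\mathcal V(T)=\mathbb E\sum_{t=1}^T\max_j\,[\tau_j-p(t)\cdot\mu_j]_+,\qquad
\mathcal R(T)=\mathbb E\sum_{t=1}^T[V^*-p(t)\cdot r\mu_1]_+ .
$$

Different rounds cannot cancel, so these quantities dominate the metrics of Saxena et al. (2019). Throughout,

$$
d=\min(K+1,m),\qquad \ell=10\log(2KmT),\qquad \zeta=(2KmT)^{-5}.
$$

## 4. Constrained Thompson Sampling

Let $n_k$ be the number of plays of arm $k$ before the current round. Let $X_{kj}(n)$ be the number of successes on link $j$ in the first $n$ plays of arm $k$.

**Algorithm 1 (Con-TS).** In each round $t$:

1. Draw all entries $\theta_{kj}\sim\mathrm{Beta}\big(1+X_{kj}(n_k),\,1+n_k-X_{kj}(n_k)\big)$ independently.
2. If $\mathrm{LP}(\theta)$ is feasible, let $p(t)$ be any optimal solution. Otherwise let $p(t)$ be uniform.
3. Play $k(t)\sim p(t)$ and record the acknowledgements.

For $m=1$ this is the algorithm of Saxena et al. (2019). *Gaussian Con-TS* with width $\beta\ge1$ changes only step 1, drawing independently

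$$
\theta_{kj}\sim N\!\left(\frac{X_{kj}(n_k)+1}{n_k+1},\ \frac{\beta^2}{n_k+1}\right).
$$

## 5. Theoretical Analysis

### 5.1 Preliminaries

**Bases and certificates.** Fix a nonempty polytope $Y\subseteq\Delta_K$. For $I\subseteq[m]$ containing 1, consider the pairs $(y,z)\in Y\times[0,\infty)$ with $y\cdot\theta_j+z\ge\tau_j$ for all $j\in I$. Minimize $z$, then maximize $y\cdot r\theta_1$, then break ties lexicographically. Call the result $(y_I,z_I)$.

The *basis* $J$ consists of link 1 and all links that are tight at $(y_{[m]},z_{[m]})$. By convexity, dropping the other constraints does not change the optimum.

A *certificate* is a probability vector $\lambda=(\lambda_0,\dots,\lambda_m)$ such that, for all $y\in Y$,

$$
\lambda_0(y\cdot r\theta_1-V')+\sum_{j\ge1}\lambda_j(y\cdot\theta_j-\tau_j)\le0. \tag{1}
$$

If $\mathrm{LP}_Y(\theta)$ is feasible, $V'$ is its value and we require $\lambda_0>0$. If it is infeasible, we require $\lambda_0=0$ and strict inequality. LP duality gives a certificate supported on $\{0\}\cup J$. We fix one as a measurable function of $(J,(\theta_j)_{j\in J})$, and call any event determined by these data a *basis event*.

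Two densities on $\mathbb R^K$ are *close* if their ratio lies in $[e^{-\delta},e^{\delta}]$, where $\delta=1/(20d\ell)$, on a set of probability at least $1-\zeta/m$ under each.

**Lemma 1 (Stability).** *Let $P$ and $Q$ be laws of $\theta$ under which the columns are independent and have densities. Then $|J|\le d$ almost surely. If corresponding columns have close laws, every basis event $A$ satisfies*

$$P(A)\le2Q(A)+4\zeta .$$

When $m$ is large, $P$ and $Q$ themselves may be almost mutually singular. The lemma says that the solution of the LP cannot detect this.

**Improving a poor solution.** Fix $\varepsilon\in(0,1]$. Call a sample $\theta$ *pessimistic* if $\mathrm{LP}(\theta)$ is infeasible or has value below $V^*-4\varepsilon$. Call a matrix *low* if its $\mathrm{LP}_Y$ is infeasible or has value below $V^*-3\varepsilon$. Define the margin vector of arm $k$ by

$$
g_k(\theta)=\big(r_k\theta_{k1}-V^*+2\varepsilon,\ \theta_{k1}-\tau_1,\ \dots,\ \theta_{km}-\tau_m\big),
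$$

with coordinates indexed $0,\dots,m$. For $u\in\mathbb R^m$, let $\theta[u]$ be $\theta$ with column $j$ multiplied by $\chi_j=1+u_j/\tau_j$.

**Lemma 2 (Improvement).** *Let $\rho\in(0,1]$, $0<s\le\eta\min(\rho,\varepsilon)/20$ and $\alpha=\rho s/10$. Suppose that $\sum_ky_k|\theta_{kj}-\theta'_{kj}|\le\alpha$ for all $y\in Y$ and all $j$.*

*(a) If $\theta$ is pessimistic, then $\theta'[-\alpha\mathbf 1]$ is low.*

*(b) Let $q\in\mathbb R_+^K$ and $b\in\mathbb R^{m+1}$ satisfy $\sum_kq_kg_k(\theta)\ge b$ coordinatewise and $\|b\|_\infty=s$. Put $u_j=b_j-\alpha$. If $\theta'[u]$ is low and its certificate satisfies $\lambda\cdot b\ge\rho s$, then $\mathrm{LP}(\theta)$ has no optimal solution in $Y$.*

Both lemmas are proved in the appendices.

### 5.2 Finite-Time Bounds

**Theorem 3.** *If $\mu_{kj}\in[\eta,1-\eta]$ for all $k,j$, then Con-TS satisfies*

$$
\mathcal V(T)\le\frac{C\sqrt{KT\ell}}{\gamma},\qquad
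\mathcal R(T)\le\frac{(K\ell)^{Cd}\sqrt T}{\gamma}.
$$

*Sketch of the proof:* Take $Y$ to be the policies that put very little weight on undersampled arms. Lemma 1 lets us treat the certificate as independent of the samples of those arms. By Lemma 2, a favourable draw against the certificate pushes the solution out of $Y$. The expected reciprocal of the probability of such a draw is $(K\ell)^{O(d)}$, so pessimistic rounds can be charged to exploring rounds. See Secs. A.3 and A.5.

**Theorem 4.** *For every sufficiently large power of two $M$, there is an instance satisfying the assumptions of Theorem 3, with $K=3M-1$, $m=d=M+1$, $\eta=0.1$ and $\gamma=0.2$, on which Con-TS has*

$$
\mathcal R(T)\ge T^{1-C/\log M}\qquad\text{at}\qquad T=\lceil\exp(M/\log^3M)\rceil .
$$

On these instances, Theorems 3 and 4 place $\mathcal R(T)/\sqrt T$ between $\exp(cd/\log^3d)$ and $\exp(Cd\log d)$.

*Sketch of the proof:* Arms built from a Hadamard matrix force every certificate to spread over many links. Against such a certificate, the sample of an unplayed arm averages to about $1/2$. An optimal arm that is missed early is then ignored for an exponentially long time. See Sec. A.6.

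**Theorem 5.** *There is an absolute constant $C_0$ such that, for every strictly feasible $\mu\in[0,1]^{K\times m}$, Gaussian Con-TS with $\beta=C_0\sqrt{d\ell}$ satisfies*

$$
\mathcal V(T)\le\frac{C\ell\sqrt{dKT}}{\gamma},\qquad
\mathcal R(T)\le\frac C\gamma\Big(\ell\sqrt{dKT}+d^3\ell^5\sqrt T\Big).
$$

*If the acknowledgements within a round are arbitrarily dependent, take $\beta=2d\sqrt\ell$. Both bounds then hold after multiplication by $\sqrt d$.*

*Sketch of the proof:* The width dominates the estimation error in every direction that a certificate can take. The favourable draw therefore has constant probability. See Secs. A.3 and A.4.

## 6. Conclusions and Future Work

The exponential cost of Con-TS is governed by the size $d$ of a basis of its LP, and wider independent samples remove that cost.

The constants in Theorem 3 are large, and the theorem describes scaling rather than performance at practical horizons. We do not know the best power of $d$ in Theorem 5, or the smallest width that gives a polynomial bound. Our argument also uses the fact that a small weight on an arm yields a proportional number of observations of that arm. Whether independent perturbations suffice in general linear bandits remains open.

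## References

Abeille, M., Janz, D., and Pike-Burke, C. When and why randomised exploration works (in linear bandits). *ALT*, 2025.

Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *AISTATS*, 2017.

Agrawal, S. and Devanur, N. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

Chen, K., Cai, K., Huang, L., and Lui, J. Beyond the click-through rate: Web link selection with multi-level feedback. *IJCAI*, 2018.

Chen, T., Gangrade, A., and Saligrama, V. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022.

Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

Ferreira, K., Simchi-Levi, D., and Wang, H. Online network revenue management using Thompson sampling. *Operations Research*, 2018.

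Gangrade, A. and Saligrama, V. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

Marchal, O. and Arbel, J. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 2017.

O'Donoghue, B. and Lattimore, T. Variational Bayesian optimistic sampling. *NeurIPS*, 2021.

Saxena, V., Gonzalez, J. E., Stoica, I., Tullberg, H., and Jaldén, J. Constrained Thompson sampling for wireless link optimization. arXiv:1902.11102, 2019.

Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

Thompson, W. R. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhang, R. and Combes, R. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.

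Zhang, R. and Combes, R. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

## A. Appendices

Besides the usual Chernoff bounds, we use three standard facts.

- **(F1)** $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal & Arbel, 2017).
- **(F2)** Let a vector have independent centred coordinates with variance proxy 1. Its projection on a fixed $D$-dimensional subspace has norm at most $C\sqrt{D+x}$ with probability at least $1-e^{-x}$. This follows from a union bound over a $1/2$-net.
- **(F3)** An $a\times b$ matrix with independent centred entries of variance proxy 1 has operator norm at most $C\sqrt{a+b+x}$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.4.5).

The constants in (F2) and (F3) are absolute.

### A.1 Proof of the Stability Lemma

The pairs $(y,z)$ lie in an affine space of dimension $K$. The points of $Y\times[0,\infty)$ that are strictly better than the optimum form a convex set, which misses the intersection of the $m$ constraint half-spaces. By Helly's theorem, it misses the intersection of at most $K$ of them. Hence some $I\ni1$ with $|I|\le d$ has the same optimum as $[m]$.

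The columns are independent and have densities. So, almost surely, there is no $I\ni1$ for which some $j\notin I$ is tight at $(y_I,z_I)$. Thus $|J|\le d$.

Condition each column on the set in the definition of closeness. This changes $P$ and $Q$ by at most $\zeta$ each in total variation. Afterwards, every column density ratio lies in $[e^{-2\delta},e^{2\delta}]$.

We have $J=I$ exactly when, at $(y_I,z_I)$, the constraints in $I\setminus\{1\}$ are tight and those outside $I$ hold strictly. Given the columns in $I$, put $w_j^P=P(y_I\cdot\theta_j+z_I\le\tau_j)$ for $j\notin I$. Then

$$
P(A)=\sum_{I\ni1,\ |I|\le d}\ \int\mathbf 1_A\,\mathbf 1\{I\setminus\{1\}\text{ tight}\}\prod_{j\notin I}(1-w_j^P)\prod_{j\in I}dP_j, \tag{2}
$$

and the same formula holds for $Q$. We claim that

$$1-w_j^Q\ge(1-w_j^P)\,e^{-8\delta w_j^P}.$$

If $w_j^P\ge1/2$, this follows from $1-w_j^Q\ge e^{-2\delta}(1-w_j^P)$. Otherwise it follows from

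$$1-w_j^Q\ge1-e^{2\delta}w_j^P\ge(1-w_j^P)\big(1-2(e^{2\delta}-1)w_j^P\big).$$

The part of (2) where $\sum_{j\notin I}w_j^P>d\ell$ contributes at most $m^de^{-d\ell}\le\zeta$. On the rest, the integrand for $P$ is at most $e^{2\delta d+8\delta d\ell}\le2$ times the integrand for $Q$. Undoing the conditioning gives $P(A)\le2Q(A)+4\zeta$. ∎

### A.2 Proof of the Improvement Lemma

In both parts $|u_j|\le2s$. Hence $|\chi_j-1|\le0.1$ and $|1/\chi_j-1|\le3s/\eta$. Since $1/\chi_j\ge2-\chi_j$, every $y$ that is feasible for $\mathrm{LP}_Y(\theta'[u])$ satisfies

$$
y\cdot\theta_j-\tau_j\ge-u_j-\alpha. \tag{3}
$$

(a) By (3), such a $y$ is feasible for $\mathrm{LP}(\theta)$. Its objective under $\theta'[u]$ is therefore less than

$$\chi_1(V^*-4\varepsilon+\alpha)\le V^*-4\varepsilon+5\alpha/\eta\le V^*-3\varepsilon.$$

(b) Suppose $p\in Y$ is optimal for $\mathrm{LP}(\theta)$, with value $V$. Then

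$$
\chi_j\,p\cdot\theta_j'-\tau_j\ge\chi_j(\tau_j-\alpha)-\tau_j\ge b_j-3\alpha .
$$

Apply (1) to $\theta'[u]$ at $y=p$, and recall that $\lambda\cdot b\ge10\alpha$. If $\lambda_0=0$, we obtain $0>7\alpha$, which is false. So $\mathrm{LP}_Y(\theta'[u])$ has an optimal solution $p'$, with value $V'<V^*-3\varepsilon$, and

$$
V'\ge\chi_1(V-\alpha)+\frac1{\lambda_0}\sum_{j\ge1}\lambda_j(b_j-3\alpha)\ge\chi_1(V-\alpha)+10\alpha-b_0 .
$$

Divide by $\chi_1$ and use $|b_0|\,|1/\chi_1-1|\le3s^2/\eta\le1.5\alpha$. This gives

$$
V'/\chi_1\ge V+6\alpha-b_0. \tag{4}
$$

In particular, $V\le(V^*-3\varepsilon)/\chi_1+s\le V^*-3\varepsilon+10s/\eta\le V^*-2\varepsilon$.

Consider $y=(p'+q)/(1+\|q\|_1)\in\Delta_K$. By (3), $p'\cdot\theta_j-\tau_j\ge-b_j$. By assumption, $\sum_kq_k(\theta_{kj}-\tau_j)\ge b_j$. So $y$ is feasible for $\mathrm{LP}(\theta)$.

By (4), $p'\cdot r\theta_1-V\ge5\alpha-b_0$. Since $V\le V^*-2\varepsilon$, we also have $\sum_kq_k(r_k\theta_{k1}-V)\ge b_0$. Adding these gives $y\cdot r\theta_1>V$, a contradiction. ∎

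### A.3 From Certificates to Violation and Regret

This section treats both samplers, with $\beta=1$ for Beta sampling. We assume $T\ge K\beta^2$, since otherwise $\mathcal V,\mathcal R\le T\le\beta\sqrt{KT}$.

**Concentration.** Generate in advance a table of $T$ outcomes for each arm. Let $\mathcal G$ be the event that

$$
|X_{kj}(n)-X_{kj}(n')-(n-n')\mu_{kj}|\le\sqrt{(n-n')\ell}
$$

for all $k,j$ and $0\le n'<n\le T$. It has probability at least $1-\zeta$.

Write $P_t$ for probability given the history before round $t$, and put $R_0=4\beta\sqrt\ell$. On $\mathcal G$, by (F1) or the Gaussian tail bound,

$$
P_t\big(|\theta_{kj}-\mu_{kj}|\le R_0/\sqrt{n_k+1}\ \text{ for all }k,j\big)\ge1-\zeta. \tag{5}
$$

**A target policy.** Choose $p^*$ and $p^\circ$ as basic solutions, so that each has at most $m+1$ nonzero entries. The union $S$ of their supports then has $|S|\le4d$. Let $\varepsilon$ range over the powers of two in $[\beta/\sqrt T,1]$, of which there are at most $\ell$. The policy $\tilde p=(1-\varepsilon)p^*+\varepsilon p^\circ$ satisfies

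$$
\textstyle\sum_k\tilde p_k\,g_k(\mu)\ge\gamma\varepsilon\mathbf 1. \tag{6}
$$

**Undersampled arms.** For each sampler we will choose numbers $R,N_0,\rho,s$, a set $S^+\supseteq S$, rounded counts $\bar n_k$, and a reference law $Q$ on matrices. Given these choices, put

$$
\sigma_k=(\bar n_k+1)^{-1/2},\qquad U=\{k\in S^+:\bar n_k<N_0/(\gamma\varepsilon)^2\},
$$

$$
\kappa=\frac{\rho s}{20R},\qquad Y=\Big\{y\in\Delta_K:\sum_{k\in U}y_k\sigma_k\le\kappa\Big\}.
$$

Row $k$ of a matrix is *typical* if each of its entries is within $R\sigma_k$ of the corresponding $\mu_{kj}$. Let $\theta_U$ denote the rows of the sample that lie in $U$. Form $\theta'$ from $\theta$ by replacing these rows with an independent draw from $Q$. On $\mathcal G$, our choices will satisfy the following conditions.

- **(C1)** $\bar n_k\le n_k\le2\bar n_k+1$, $R\ge R_0$, $N_0\ge R^2$, $\rho\le 1$, and $s\le\eta\min(\rho,\beta/\sqrt T)/20$.
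- **(C2)** Under $Q$ the entries are independent Gaussians with means in $[0,1]$, and the rows in $U$ are all typical with probability at least $1-\zeta$. The law of each column of $\theta'$ is close to its law under $Q$.
- **(C3)** $s\le c/(d\ell^2B)$ for a sufficiently small $c$, where $B^2\ge K+\sum_k1/\mathrm{Var}_Q(\theta_{kj})$ for every $j$.

For $k\in S\setminus U$ we have $R\sigma_k\le\gamma\varepsilon$. So (6) shows that, when all rows are typical,

$$
\sum_k\tilde p_k\,g_k(\theta)\ge\sum_{k\in U}\tilde p_k\big(g_k(\theta)-g_k(\mu)\big). \tag{7}
$$

Let $\mathrm{Pes}$ be the event that $\theta$ is pessimistic. Let $\mathrm{Exp}$ be the event that $\mathrm{LP}(\theta)$ has no optimal solution in $Y$. It contains the event $\mathrm{Inf}$ that $\mathrm{LP}(\theta)$ is infeasible. Our goal is

$$
P_t(\mathrm{Pes})\le\Psi_\varepsilon\,\big(P_t(\mathrm{Exp})+\zeta\big)\quad\text{for all }t, \tag{8}
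$$

where $\Psi_\varepsilon\ge1$ is a function of the outcome tables.

If $Y$ is empty, (8) is trivial. If $\tilde p(U):=\sum_{k\in U}\tilde p_k$ is zero, (8) follows from (5) and (7). We exclude both cases when proving it.

A *probe* is a pair $(q,b)$, depending on the sample only through $\theta_U$, such that $q\ge0$ and $\sum_kq_kg_k(\theta)\ge b$ whenever all rows are typical. Its *success probability* against a fixed $\lambda$ is

$$
F(\lambda)=P_t\big(\theta_U\text{ is typical},\ b\ne0,\ \lambda\cdot b\ge\rho\|b\|_\infty\big).
$$

**Lemma 6.** *On $\mathcal G$, for every probe,*

$$
P_t(\mathrm{Pes})\le4Q(\mathrm{low})+C\zeta,\qquad
\mathbb E_Q[\mathbf 1_{\mathrm{low}}F(\lambda)]\le4P_t(\mathrm{Exp})+C\zeta .
$$

*Proof.* Write a column under $Q$ as $a+D^{1/2}Z$, with $Z$ standard normal and $D$ diagonal. Put $\bar a=D^{-1/2}a$. The log likelihood ratio between the law of this column and the law of its multiple by $\chi$ is

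$$
K\log\chi+\tfrac12\big(\chi^{-2}\|Z-(\chi-1)\bar a\|^2-\|Z\|^2\big).
$$

Suppose $|\chi-1|\le2s/\eta$. Since $K+\|\bar a\|^2\le B^2$, this expression has mean $O((\chi-1)^2B^2)$. Gaussian and chi-square tail bounds show that its absolute value is at most $C\ell|\chi-1|B$, except with probability $e^{-\ell}$. The same holds with the two laws exchanged. By (C3), the two laws are close.

Closeness is preserved when both laws are scaled by the same factor. So (C2) and two applications of Lemma 1 give, for every fixed $u$ with $\|u\|_\infty\le2s$ and every basis event $A$,

$$
P_t(\theta'[u]\in A)\le4Q(A)+12\zeta,\qquad Q(A)\le4P_t(\theta'[u]\in A)+12\zeta. \tag{9}
$$

Except with probability $2\zeta$, all rows of $\theta$ and $\theta'$ are typical. The hypothesis of Lemma 2 then holds, because $2R\kappa=\alpha$. The first claim follows from Lemma 2(a) and (9).

For the second claim, condition on a typical $\theta_U$ with $b\ne0$, and rescale $(q,b)$ so that $\|b\|_\infty=s$. This fixes $u_j=b_j-\alpha$ and leaves the law of $\theta'$ unchanged. Apply (9) to $A=\{\text{low},\ \lambda\cdot b\ge\rho s\}$. By Lemma 2(b), if $\theta'[u]\in A$ and all rows are typical, then $\mathrm{Exp}$ occurs. Integrating over $\theta_U$ finishes the proof. ∎

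**Lemma 7.** *We have $\mathcal V(T)\le CR_0\sqrt{KT}/\gamma$. If (8) holds for every $\varepsilon$ outside an event of probability $C\zeta$, then*

$$
\mathcal R(T)\le\frac C\gamma\,\max_\varepsilon\mathbb E[\Psi_\varepsilon]\left(R_0\sqrt{KT}+\frac{\ell\,|S^+|\sqrt{N_0}}{\kappa}\right).
$$

*Proof.* For adapted $\xi_t\in[0,1]$ we have $\mathbb E_te^{-\xi_t}\le e^{-\mathbb E_t\xi_t/2}$. Markov's inequality therefore gives, with probability at least $1-e^{-\ell}$,

$$
\textstyle\sum_t\mathbb E_t\xi_t\le2\sum_t\xi_t+2\ell. \tag{10}
$$

Let $n_*=\lceil R_0^2/\gamma^2\rceil$. Infeasible rounds are played uniformly. Applying (10) to $\xi_t=\mathbf 1\{k(t)=k,\ n_k<n_*\}$ gives

$$\sum_{t:\,n_k<n_*}P_t(\mathrm{Inf})\le2K(n_*+\ell).$$

These $K$ sets of rounds are initial segments, so their union is one of them. In later rounds, (5) shows that $p^\circ$ is feasible with probability at least $1-\zeta$. Hence, outside an event of probability $C\zeta$,

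$$
\sum_tP_t(\mathrm{Inf})\le\min(T,\ CKR_0^2/\gamma^2)\le CR_0\sqrt{KT}/\gamma. \tag{11}
$$

In a feasible round in which the event in (5) occurs, the violation is at most $W_t=R_0\sum_kp_k(t)/\sqrt{n_k+1}$. Also,

$$\textstyle\mathbb E\sum_tW_t=R_0\,\mathbb E\sum_t(n_{k(t)}+1)^{-1/2}\le2R_0\sqrt{KT}.$$

Every other round costs at most 1. This proves the violation bound.

Next apply (10) to $\xi_t=\mathbf 1\{k(t)\in U\}\sigma_{k(t)}$. Its conditional mean is at least $\kappa P_t(\mathrm{Exp}\setminus\mathrm{Inf})$, and its sum is at most $C|S^+|\sqrt{N_0}/(\gamma\varepsilon)$. With (11), this yields

$$
\sum_tP_t(\mathrm{Exp})\le\frac{CR_0\sqrt{KT}}\gamma+\frac C\kappa\left(\frac{|S^+|\sqrt{N_0}}{\gamma\varepsilon}+\ell\right) \tag{12}
$$

outside an event of probability $C\zeta$.

On the event in (5), the regret of round $t$ is at most

$$
W_t+8\beta/\sqrt T+8\sum_\varepsilon\varepsilon\,\mathbf 1\{\mathrm{Pes}\text{ at scale }\varepsilon\}.
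$$

To see this, consider the largest scale at which the sample is pessimistic, if there is one. Sum over $t$, take expectations, and apply (8) and the deterministic bound (12). ∎

We record one identity for later use. If $\lambda$ is a probability vector supported on $\{0\}\cup I$, where $1\in I$, then

$$
\tilde p_k\,\lambda\cdot\big(g_k(\theta)-g_k(\mu)\big)=\sum_{j\in I}a_{kj}(\theta_{kj}-\mu_{kj}),\qquad
a_{kj}=\tilde p_k\big(\lambda_j+\lambda_0r_k\mathbf 1\{j=1\}\big). \tag{13}
$$

The coefficients $a_{kj}$ are nonnegative and linear in $\lambda$, and $\sum_ja_{kj}\ge\eta\tilde p_k$.

### A.4 Proof of the Gaussian Bounds (Theorem 5)

Take $\bar n_k=n_k$, $S^+=S$, $R=R_0$ and $N_0=R_0^2$. Let $Q$ be the sampling law itself, and set

$$
\rho=\frac{c'}{\sqrt{d\ell}},\qquad s=\frac{c\,\beta}{d\ell^2\sqrt T},
$$

with $c'$ small and $c$ small in terms of $c'$. Since $T\ge K\beta^2$, we may take $B^2=3T/\beta^2$. Conditions (C1)–(C3) then hold.

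By (7), the pair $q=\tilde p$, $b=\sum_{k\in U}\tilde p_k(g_k(\theta)-g_k(\mu))$ is a probe. Fix $\lambda$ supported on $\{0\}\cup I$, with $1\in I$ and $|I|\le d$. Define

$$
\tilde a=(a_{kj}\sigma_k)_{k\in U,\,j\in I},\qquad z_{kj}=\sigma_k\big(X_{kj}(n_k)-n_k\mu_{kj}\big).
$$

By (13), $\lambda\cdot b$ is Gaussian under $P_t$. Its standard deviation is $\beta\|\tilde a\|$, and its mean is at least $\tilde a\cdot z$.

For fixed $\varepsilon$, $I$ and $(n_k)_{k\in S}$, the vectors $\tilde a$ lie in a fixed subspace of dimension at most $d+1$. There are at most $\ell m^d(T+1)^{4d}$ such choices. By (F2) and a union bound, with probability at least $1-\zeta$ we have

$$
|\tilde a\cdot z|\le C_0\sqrt{d\ell}\,\|\tilde a\|=\beta\|\tilde a\| \tag{14}
$$

for all of them. Consequently $P_t(\lambda\cdot b\ge\beta\|\tilde a\|)\ge\Pr(N(0,1)\ge2)>0.02$.

Put $\sigma_*^2=\sum_{k\in U}\tilde p_k^2\sigma_k^2$. Cauchy–Schwarz gives $\|\tilde a\|\ge\eta\sigma_*/\sqrt d$. Each coordinate of $b$ is Gaussian with standard deviation at most $\beta\sigma_*$. On $\mathcal G$, its mean has absolute value at most $2\sqrt\ell\sum_{k\in U}\tilde p_k\sigma_k\le C\beta\sigma_*$. Hence $\|b\|_\infty\le C\beta\sqrt\ell\,\sigma_*$ with probability at least $1-\zeta$.

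It follows that $F(\lambda)\ge0.02-2\zeta\ge0.01$ for every such $\lambda$. Lemma 6 now gives (8) with $\Psi_\varepsilon=C$. We have

$$\kappa\ge c/(d^{3/2}\ell^3\sqrt T),\qquad |S^+|\le4d,\qquad \sqrt{N_0}=R_0=4\beta\sqrt\ell.$$

Lemma 7 therefore yields

$$
\mathcal V(T)\le\frac{C\beta\sqrt{KT\ell}}{\gamma},\qquad
\mathcal R(T)\le\frac{C\beta}\gamma\Big(\sqrt{KT\ell}+d^{5/2}\ell^{9/2}\sqrt T\Big).
$$

These are the stated bounds.

Independence of the links was used only in (14). The vector $z$ has at most $4d^2$ coordinates, each at most $\sqrt\ell$ in absolute value on $\mathcal G$. So for $\beta=2d\sqrt\ell$, the bound $|\tilde a\cdot z|\le\beta\|\tilde a\|$ follows from Cauchy–Schwarz. This proves the last assertion. ∎

### A.5 Proof of the Bounds for Unmodified Con-TS (Theorem 3)

The violation bound is in Lemma 7. For the regret, let $L=C_1K\ell$, with $C_1$ sufficiently large in terms of $\eta$.

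**Step 1: parameters.** Define a grid of counts that starts at 0 and in which the successor of $n$ is $\lfloor(1+L^{-20})n\rfloor+1$. It has at most $L^{21}$ points up to $T$. Let $\bar n_k$ be the largest grid point not exceeding $n_k$. Then $n_k\le(1+L^{-20})\bar n_k$, and $\bar n_k=n_k$ whenever $\bar n_k<L^{20}$. Take

$$
S^+=[K],\qquad R=L^2,\qquad N_0=L^{20},\qquad \rho=L^{-23},\qquad s=L^{-24}/\sqrt T .
$$

When $\bar n_k\ge L^{20}$, write

$$\bar\mu_{kj}=X_{kj}(\bar n_k)/\bar n_k,\qquad \omega_{kj}^2=\mu_{kj}(1-\mu_{kj})/\bar n_k.$$

Under $Q$, let entry $(k,j)$ be $N(\mu_{kj},\sigma_k^2)$ if $k\in U$, and $N(\bar\mu_{kj},\omega_{kj}^2)$ otherwise.

Let $f_{kj}$ be the posterior density. We claim that on $\mathcal G$, if $\bar n_k\ge L^{20}$ and $|x-\mu_{kj}|\le L^2/\sqrt{\bar n_k}$, then

$$
f_{kj}(x)\text{ is within a factor }e^{\pm L^{-3}}\text{ of the }N(\bar\mu_{kj},\omega_{kj}^2)\text{ density at }x. \tag{15}
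$$

Drop the indices, and put $\hat\mu=X(n)/n$ and $v=\mu(1-\mu)$. Stirling's formula and a Taylor expansion of the binary relative entropy give

$$
\log f(x)=\frac12\log\frac n{2\pi v}-\frac{n(x-\hat\mu)^2}{2v}+O(L^6/\sqrt n).
$$

On $\mathcal G$, the quantities $\sqrt n(x-\hat\mu)$ and $\sqrt{\bar n}(x-\bar\mu)$ are $O(L^2)$ and differ by $O(L^{-9})$. The total error is thus $O(L^{-4})$, which proves (15).

Since $KL^{-3}\le\delta$, (15) and (F1) give (C2). Conditions (C1) and (C3) hold, with $B^2=CT$.

**Step 2: probes.** Split the relevant undersampled arms into

$$U_0=\{k\in S:\bar n_k<L^{20}\},\qquad U_1=(U\cap S)\setminus U_0.$$

For each $k\in U_0$, use the probe in which $q$ is the $k$th unit vector and $b=g_k(\theta)$. Use one further probe, in which $q$ is $\tilde p$ with its $U_0$ coordinates set to zero and

$$
b=-\sum_{k\in U_0}\tilde p_k\,g_k(\mu)+\sum_{k\in U_1}\tilde p_k\big(g_k(\theta)-g_k(\mu)\big). \tag{16}
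$$

This is a probe by (7).

Fix $I\ni1$ with $|I|\le d$. For $(k,j)\in U_1\times I$, put $z_{kj}=(\bar\mu_{kj}-\mu_{kj})/\omega_{kj}$. There are at most $2K^2$ such pairs, so $\|z\|\le L$ on $\mathcal G$.

As $\lambda$ ranges over the vectors supported on $\{0\}\cup I$, the vectors $\tilde a=(a_{kj}\omega_{kj})_{U_1\times I}$ span a subspace of dimension at most $d+1$. Let $\Pi$ be the orthogonal projection on it. Define

$$
\psi(I)=\sum_{k\in U_0}\prod_{j\in I}\frac{L^{22}}{f_{kj}(\mu_{kj})}\ +\ L^2e^{\|\Pi z\|^2/2}\,\mathbf 1\{\|\Pi z\|\le L\}.
$$

We show that on $\mathcal G$, for each probability vector $\lambda$ supported on $\{0\}\cup I$, some probe has $F(\lambda)\ge1/\psi(I)$. Let $h=L^{-22}$. Note that $\|g_k\|_\infty\le3$ on $[0,1]^{K\times m}$.

*Case 1: some $k\in U_0$ has $\lambda\cdot g_k(\mu)\ge-h$.* Use the probe of arm $k$. Require that $\theta_{kj}-\mu_{kj}\in[L^{-21},2L^{-21}]$ for all $j\in I$, and that the other entries of $\theta_U$ are typical. Then $\theta_U$ is typical and

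$$\lambda\cdot b\ge\eta L^{-21}-h\ge h\ge\rho\|b\|_\infty.$$

Within distance $2L^{-21}$ of $\mu_{kj}$, the derivative of $\log f_{kj}$ is $O(L^{20})$. So $f_{kj}\ge f_{kj}(\mu_{kj})/2$ there. The required event therefore has probability at least

$$\tfrac12\prod_{j\in I}\frac{f_{kj}(\mu_{kj})}{2L^{21}}\ge\frac1{\psi(I)}.$$

*Case 2: every $k\in U_0$ has $\lambda\cdot g_k(\mu)<-h$.* Use the probe (16). If $\tilde p(U_1)=0$, it succeeds whenever $\theta_U$ is typical, which has probability at least $1/2\ge1/\psi(I)$.

Otherwise let $\hat a=\tilde a/\|\tilde a\|$, and let $Z_{kj}=(\theta_{kj}-\mu_{kj})/\omega_{kj}$ on $U_1\times I$. Require that:

- $\hat a\cdot Z\in[1/L,2/L]$;
- the component of $Z-z$ orthogonal to $\hat a$ has norm at most $L$;
- the other entries of $\theta_U$ are typical.

On this event $\|Z\|\le3L$, so $\theta_U$ is typical and (15) applies. The density of $Z$ on this event is therefore at least half that of a standard normal vector centred at $z$. Since $|\hat a\cdot z|\le\|\Pi z\|\le L$, the event has probability at least $cL^{-1}e^{-\|\Pi z\|^2/2}\ge1/\psi(I)$.

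By (13) and Cauchy–Schwarz, $\|\tilde a\|\ge L^{-1}\sum_{k\in U_1}\tilde p_k\sigma_k$. So on this event

$$
\lambda\cdot b\ge h\,\tilde p(U_0)+L^{-2}\sum_{k\in U_1}\tilde p_k\sigma_k,\qquad
\|b\|_\infty\le3\,\tilde p(U_0)+L^2\sum_{k\in U_1}\tilde p_k\sigma_k .
$$

The probe therefore succeeds.

**Step 3: the mean of $\psi$.** Fix a deterministic vector of rounded counts, and average over the outcome tables.

For $k\in U_0$, $f_{kj}(\mu_{kj})$ equals $n_k+1$ times the binomial probability of the observed success count. That count has $n_k+1$ possible values, so $\mathbb E[1/f_{kj}(\mu_{kj})]=1$. By independence of the links, the first term of $\psi(I)$ has mean at most $KL^{22d}$.

For the second term, let $\mathcal B_a$ be the ball of radius $a$ in the range of $\Pi$. The Bernoulli cumulant generating function has a bounded third derivative. So for $x\in\mathcal B_{L+1}$,

$$\log\mathbb Ee^{x\cdot z}\le\|x\|^2/2+C\|x\|^3L^{-10}\le\|x\|^2/2+1.$$

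If $\|\Pi z\|\le L$, integrating over the unit ball around $\Pi z$ gives

$$
\int_{\mathcal B_{L+1}}e^{x\cdot z-\|x\|^2/2}\,dx\ge\mathrm{vol}(\mathcal B_1)\,e^{\|\Pi z\|^2/2-1/2}.
$$

Taking expectations bounds the mean of the second term by $e^{3/2}L^2(L+1)^{d+1}$. Hence $\mathbb E\psi(I)\le L^{Cd}$.

**Step 4: adaptivity.** Let $J^+$ be the basis $J$ if $m>K+1$, and let $J^+=[m]$ otherwise. In both cases $|J^+|\le d$. Summing Lemma 6 over the at most $K+1$ probes gives

$$
\mathbb E_Q\big[\mathbf 1_{\mathrm{low}}/\psi(J^+)\big]\le CK\big(P_t(\mathrm{Exp})+\zeta\big).
$$

If $m>K+1$, put $\Phi(\bar n)=\mathbb E_Q[\psi(J)\mid\mathrm{low}]$, taken to be zero when undefined. Otherwise put $\Phi(\bar n)=\psi([m])$. Jensen's inequality and the first part of Lemma 6 show that (8) holds on $\mathcal G$ with

$$
\Psi_\varepsilon=CK\Big(1+\max_{\bar n}\Phi(\bar n)\Big),
$$

where the maximum is over all vectors of grid points.

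Fix such a vector. The sets $U$ and $Y$ are then deterministic. The law $Q$ depends only on the tables of arms outside $U$, while each $\psi(I)$ depends only on the tables of arms in $U$. These tables are independent, so Step 3 gives $\mathbb E\Phi(\bar n)\le L^{Cd}$.

If $m>K+1$, there are at most $L^{21K}\le L^{21d}$ vectors $\bar n$. Otherwise $\Phi$ depends only on $(\bar n_k)_{k\in S}$, which takes at most $L^{84d}$ values. Bounding the maximum by a sum gives $\mathbb E\Psi_\varepsilon\le L^{Cd}$.

Finally, $\kappa\ge L^{-50}/\sqrt T$. Lemma 7 gives $\mathcal R(T)\le L^{Cd}\sqrt T/\gamma$, which is the stated bound after enlarging $C$. ∎

### A.6 Proof of the Lower Bound (Theorem 4)

**The instance.** Put

$$\Lambda=\log M,\qquad \delta_0=\Lambda^4/M,\qquad \delta_1=\Lambda/\sqrt M.$$

Let $H_0=\mathbf 1,H_1,\dots,H_{M-1}\in\{\pm1\}^M$ be the rows of a Hadamard matrix. Call links $2,\dots,M+1$ *protected*, and give them threshold $0.7$. Link 1 has threshold $0.1$, and $\mu_{k1}=0.9$ for every arm.

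| Arms | Number | Rate | Means on the protected links |
|---|---|---|---|
| $\star$ | $1$ | $1$ | $0.9\cdot\mathbf 1$ |
| slow | $M$ | $0.1$ | $(0.7+\delta_0)\mathbf 1$ |
| fast $(i,\pm)$, $1\le i<M$ | $2(M-1)$ | $1$ | $(0.7-\delta_1)\mathbf 1\pm0.1H_i$ |

Arm $\star$ is optimal. It gives $V^*=0.9$ and $\gamma=0.2$.

Consider a modified process that never plays $\star$. In infeasible rounds it draws uniformly from the other $K-1$ arms. If the LP solution puts weight on $\star$, it plays a slow arm. Otherwise it follows Con-TS. We show that, with probability $1-o(1)$ as $M\to\infty$, its first $T$ rounds have three properties:

- **(A)** no optimal solution uses $\star$;
- **(B)** every $p(t)$ puts weight at least $1/4$ on slow arms;
- **(C)** at most $20M/\delta_0$ rounds are infeasible.

On such trajectories, the likelihood ratio of Con-TS to the modified process is at least $(1-1/K)^{20M/\delta_0}\ge e^{-CM/\Lambda^4}$. By (B), each round has regret at least $0.2$. Hence $\mathcal R(T)\ge0.1\,Te^{-CM/\Lambda^4}$, which proves the theorem.

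Below, a *row average* is an average over the protected links.

**Step 1: the initial rounds.** Let $n_1=1/(40\delta_0)$ and $T_0=\lceil2Kn_1\rceil$. With probability $1-o(1)$, $T_0$ uniform draws give each arm other than $\star$ between $n_1$ and $4n_1$ plays.

For an arm with $n\le4n_1$ plays (with $n=0$ for $\star$), the expected row average of $\theta$ is at most

$$
\frac{1+n(0.7+\delta_0)}{n+2}\le0.7-\frac{0.3}{n+2}.
$$

The data error and the sampling error of this average each exceed $0.1/(n+2)$ with probability at most $e^{-cM/(n+2)}\le e^{-c\Lambda^4}$. Take a union bound over arms, counts and rounds. With probability $1-o(1)$, all row averages stay below $0.7$ during the first $T_0$ rounds. These rounds are then infeasible, and afterwards $n_k\ge n_1$ for every $k\ne\star$.

**Step 2: concentration in later rounds.** Let $E$ be the matrix $(\theta_{kj}-\mu_{kj})$ over $k\ne\star$ and protected $j$. With probability $1-o(1)$, the following hold in all rounds $T_0<t\le T$:

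- **(a)** every row average of $E$ is $o(\delta_1)$ in absolute value, and the row average of $\theta$ for $\star$ is at most $0.6$;
- **(b)** $\|E\|_{\mathrm{op}}\le C\Lambda^4$;
- **(c)** at most $\Lambda^2$ arms $k\ne\star$ have $\theta_{k1}<0.8$.

To verify these, split $E$ into prior bias, data error and sampling error. The bias has entries of size at most $1/n_1=o(\delta_1)$, so its operator norm is at most $C\Lambda^4$. For fixed counts, the other two parts have independent centred entries with variance proxy at most $1/n_1$.

A union bound over arms, counts and rounds bounds the row averages of these two parts by

$$C\sqrt{\log(MT)/(Mn_1)}\le C\sqrt{\Lambda/M}=o(\delta_1).$$

The entries for $\star$ are uniform, so its claim fails with probability $e^{-cM}$ per round. This gives (a).

By (F3), the sampling part has norm at most $C\sqrt{M/n_1}$ in every round. In the data part, rows with at least $M^3$ plays have entries of size at most $1/M$, by a union bound, and they contribute $O(1)$ to the norm. For the remaining rows, apply (F3) with a union bound over at most $M^{3K}$ count vectors. Their norm is at most $C\sqrt{M\Lambda/n_1}$. This gives (b).

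With probability $1-o(1)$, all posterior means on link 1 exceed $0.85$ for all counts $n\ge n_1$. By (F1), (c) then fails in a given round with probability at most $(Ke^{-cn_1})^{\Lambda^2}=o(1/T)$.

Now average the protected constraints and use (a). Every feasible policy puts weight $1-o(1)$ on slow arms, and hence has sampled value at most $0.2$. Uniform play puts weight at least $1/3$ on slow arms. This proves (B).

**Step 3: the certificate is spread out.** Let $\lambda$ be a certificate for the sampled LP with arm $\star$ removed, and let $\nu=(\lambda_j)_{j\ge2}$. By (1), every $k\ne\star$ satisfies

$$
\Gamma_k:=\lambda_0(r_k\theta_{k1}-V')+\lambda_1(\theta_{k1}-0.1)+\sum_{j\ge2}\lambda_j(\theta_{kj}-0.7)\le0,
$$

where $0\le V'\le0.2$ if $\lambda_0>0$.

By (c), for all but $\Lambda^2$ indices $i\ge1$, both arms $(i,\pm)$ have $\theta_{k1}\ge0.8$. For such an $i$, let $k$ be the arm whose sign matches that of $H_i\cdot\nu$. Then $\Gamma_k\le0$ gives

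$$
0.6(\lambda_0+\lambda_1)+0.1\,|H_i\cdot\nu|\le\delta_1+|(E\nu)_k| .
$$

Square this and sum over these $i$. Using $\sum_{i=0}^{M-1}(H_i\cdot\nu)^2=M\|\nu\|^2$ and $|H_i\cdot\nu|\le1$, we obtain

$$
0.18M(\lambda_0+\lambda_1)^2+0.01\big(M\|\nu\|^2-\Lambda^2-1\big)\le2\Lambda^2+C\Lambda^8\|\nu\|^2 .
$$

Thus $(\lambda_0+\lambda_1)^2+\|\nu\|^2\le C\Lambda^2/M$. It follows that

$$\Gamma_\star\le-0.2+o(1)+\sum_{j\ge2}\lambda_j(\theta_{\star j}-1/2).$$

The entries $\theta_{\star j}$ are uniform and independent of $\lambda$. By Hoeffding's inequality, $\Gamma_\star<0$ except with probability $e^{-cM/\Lambda^2}=o(1/T)$.

When $\Gamma_\star<0$, every feasible $y$ with $y_\star>0$ satisfies

$$\lambda_0(y\cdot r\theta_1-V')\le\sum_ky_k\Gamma_k<0.$$

Such a $y$ has value below $V'$, so it is not optimal. This proves (A).

**Step 4: infeasibility stops.** Let $N_t=\sum_{k\text{ slow}}(n_k+2)$. By (B) and Azuma's inequality, with probability $1-o(1)$ we have $N_t\ge t/5$ for all $M\le t\le T$. In particular, $N_t\ge4M/\delta_0$ once $t\ge20M/\delta_0$.

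Consider the policy $y_k=(n_k+2)/N_t$ on the slow arms. The posterior mean of $y\cdot\theta_j$ is

$$\Big(M+\sum_{k\text{ slow}}X_{kj}(n_k)\Big)\Big/N_t.$$

The slow arms have identical means, so their pooled outcomes, in order of play, are i.i.d. For $N_t\ge4M/\delta_0$, the prior bias of this posterior mean is at most $\delta_0/4$. By Hoeffding's inequality, the data error is at most $\delta_0/4$ on all links for all such $N_t$, except with probability $Cm\delta_0^{-2}e^{-c\Lambda^4}=o(1)$.

By (F1), the sampling error of $y\cdot\theta_j$ has variance proxy at most $1/(4N_t)$. So $y$ is infeasible with probability at most $me^{-c\delta_0^2N_t}$. The sum of these probabilities over $t\ge20M/\delta_0$ is $o(1)$. This proves (C), and with it the theorem. ∎
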